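# Order-Blind Robot-Centric Sampling Can Be Exponentially Slow for Every Learning Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laskey et al. compared Human-Centric (HC) sampling, in which a supervisor demonstrates a task, with Robot-Centric (RC) sampling, in which the supervisor labels the robot's rollouts. They proved that RC can fail for a class of two constant policies and named greater model expressiveness as a remedy. We show that in the worst case no model makes this remedy efficient. Our bounds cover every *order-blind* RC algorithm: one that runs Markov policies and receives each rollout as an unordered collection of labeled states, as DAgger does. Every finite layered task can be given adversarial recovery states, with no readable clock, so that a labeled rollout is worth no more than one yes/no question. This needs a horizon polynomial in the task length, the number of controls and the logarithm of the number of rollouts. The supervisor is deterministic and noiseless. For chain tasks of length $\ell$ with $q$ controls and horizon $T\ge q\ell$, one demonstration is worth $\Theta(q^\ell)$ rollouts in the worst case. For known deterministic tasks with arbitrary recovery states, where one demonstration suffices, the worst-case number of rollouts without supervisor control is $2^{T/2}$ for two controls and $3^{T/3}$ for three or more, up to a factor $O(T)$.

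## I. Introduction

A robot can learn from a supervisor by watching demonstrations (HC sampling) or by acting and having its states labeled afterwards (RC sampling). The standard RC method is DAgger [2], which pools the labeled states and passes them to a supervised learner.

Laskey et al. [1] observed that RC collects labels in recovery states, where the supervisor may be much harder to imitate than on its own trajectories. They constructed an environment in which HC finds the best policy in the class, while DAgger, initialized with $m$ demonstrations, keeps a worse policy forever with probability at least $ce^{-m}$. That class contains two constant policies. In their grid world experiments with deep decision trees, HC and RC converged at the same rate. They note that a larger class can repair their example, possibly at a cost in data.

We ask how large this cost can be when the learning model is chosen as well as possible. We restrict neither the model nor the computation. We keep one feature of data aggregation: the learner sees which states were visited, but not in what order. The results are as follows.

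- **Every task can be masked.** By lengthening the horizon and designing the states that follow a mistake, we make the data from a failed rollout simulable without knowing the supervisor. Order-blind RC then reduces to guessing trajectories and asking whether they are correct (Theorem V.1).
- **The gap is exponential.** Take two controls, an even horizon $T\ge14$ and any $m\ge1$. On a family of environments depending on $m$ and $T$, HC with the nearest neighbor rule has loss at most $0.01T$ after $500m$ demonstrations. Every order-blind algorithm with $m$ demonstrations and $m2^{T/2}$ rollouts of its own policies has average loss at least $0.46T$. Random controls have loss at most $0.5T$. The general bound also covers mixing with the supervisor (Theorem V.4).
- **The bounds are tight.** Matching order-blind algorithms give the rate of exchange between demonstrations and rollouts on chain tasks, and the exact exponential rate in $T$ on deterministic tasks (Theorems V.7 and V.8).

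The restriction on order is necessary. An algorithm that sees the order, or can read the true time from the state, learns our chain tasks with polynomially many rollouts (Section V-D). The exponential cost is therefore caused by the aggregation step.

## II. Related Work

**HC.** Ross and Bagnell [3] showed that errors under HC can compound quadratically in $T$. Foster, Block and Misra [4] showed that, for a finite class containing the supervisor, HC with the logarithmic loss is nevertheless worst-case optimal in the number of trajectories. Recent advantages of interaction concern noisy supervisors, for which offline learning can be exponentially slow [6], and misspecified classes [7].

**RC.** The guarantee for DAgger [2] depends on the best loss in hindsight and on the learner's regret. Li and Zhang [5] give a variant that matches HC when a finite class contains the supervisor. These results do not conflict with ours, because they pay for representing the supervisor on recovery states too.

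The closest negative results concern particular algorithms or objectives. Besides [1], Cheng and Boots [8] show that value aggregation can diverge. Li and Zhang [5] give a tabular example with a polynomial cold-start cost for a variant of DAgger. Liu, Wei and Zimmert [9] give a two-step, two-policy example that defeats a family of refitting objectives. They also prove a lower bound for all online learners under weaker feedback, where only the teacher's probability of the executed action is revealed. We know of no earlier lower bound that is exponential in the horizon and applies to DAgger with every supervised learner and full noiseless labels, on problems that are easy for HC.

**Techniques.** Hiding labels among contradictory ones goes back to Kearns and Li [10]. Combination locks with randomly encoded observations are used in reinforcement learning lower bounds [11], and the simulation argument follows the pattern of zero-knowledge proofs [12]. The difficulty here is that the environment can insert labels only after a mistake, cannot erase earlier labels, and does not know the robot's policy. We address this with a critical branching process.

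## III. Problem Statement and Background

**Modeling Choices and Assumptions.** An environment has a finite state space, a finite control set $\mathcal U$, stationary Markov dynamics, a horizon $T$ and a deterministic supervisor $\pi^*$. It has an absorbing goal state, where there are no labels and no loss. The algorithm knows the state space but not the dynamics or $\pi^*$. A policy maps states to distributions over controls.

**Objective.** A step is a *pass* if the executed control equals the supervisor's label, and a *miss* otherwise. Let $F(\pi)$ be the probability that a rollout of $\pi$ contains a miss, and let $J(\pi)$ be its expected number of misses. Then $J$ is the objective of [1] with the indicator loss, and $J\le TF$.

**HC.** The learner receives independent trajectories of $\pi^*$.

**RC.** An *order-blind algorithm* first receives $m$ demonstrations. For $k=1,\dots,n$ it then repeats two steps.

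1. It chooses a policy $\pi_k$ using everything received so far. The policy is rolled out, except that at each step the supervisor's control is executed independently with probability $\beta_k$.
2. It receives a *report*: the multiset of triples (state, executed control, label) from the non-goal steps.

It finally outputs a policy $\hat\pi$, which is evaluated without the supervisor's help. The schedule $(\beta_k)$ is fixed in advance. *No mixing* means $\beta_k=0$, as in [1].

The definition includes DAgger with any batch size and any learner that treats its data as a multiset. It also allows randomization, forgetting old data, reweighting by iteration or by disagreement, and discarding failed rollouts.

**Tasks and Extensions.** A *base task* of length $\ell$ has disjoint finite layers $S_1,\dots,S_\ell$ with union $S$, an initial law $\rho$ on $S_1$, and a kernel $P(\cdot\mid s,a)$ from each layer to the next. A *base supervisor* is a map $g:S\to\mathcal U_0$, where $\mathcal U_0\subseteq\mathcal U$ is a known set of $q\ge2$ controls. A path $(s_1,a_1,\dots,s_\ell,a_\ell)$ is *correct* if $a_t=g(s_t)$ for all $t$.

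An *extension* is an environment whose non-goal states are pairs $(s,z)$. Here $s\in S\cup\{\bot\}$ and $z$ is a bit string, called the *tag*. Up to and including the first miss, $s$ follows the base task and the label is $g(s)$. After $\ell$ initial passes the robot reaches the goal. After a miss, the dynamics and labels are unrestricted.

Deleting the tags from a demonstration gives a demonstration of the base task. Thus no extension makes HC harder.

## IV. An Example

Consider a corridor with two gates, controls $\{L,R\}$ and $T=4$. Each gate has two copies, one labeled $L$ and one labeled $R$. Their tags differ, but the tags look like fresh noise on each visit. The robot meets the correct copies until it first misses. It is then taken through the copies it has not yet seen.

Suppose the robot always plays $L$. The table lists the (gate, label) pairs in time order, with the first miss in bold.

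| Supervisor | Step 1 | Step 2 | Step 3 | Step 4 |
|---|---|---|---|---|
| $L,R$ | (1, L) | **(2, R)** | (1, R) | (2, L) |
| $R,L$ | **(1, R)** | (1, L) | (2, L) | (2, R) |
| $R,R$ | **(1, R)** | (1, L) | (2, L) | (2, R) |

The three multisets are equal, so the report shows only that the guess $L,L$ was wrong.

A general task may have exponentially many states, and a rollout cannot visit them all. It will suffice to visit the states that can be reached by passing copies. A policy that cannot read tags passes at most one copy of a state on average, so this set is usually small.

## V. Theoretical Analysis

### A. Masking an Arbitrary Task

A *guess-and-check procedure* knows $\rho$ and $P$ and receives $m$ base demonstrations. Its only other access to $g$ is to ask whether complete paths are correct.

**Theorem V.1.** *Fix a base task, $m\ge0$, $n\ge1$, $\delta\in(0,1)$ and*
$$T\ge 4q\ell^2\ln(4n/\delta).$$
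*Each base supervisor $g$ has a random extension, on a state space independent of $g$, with the following property. For every order-blind algorithm without mixing there is a guess-and-check procedure that, for every $g$,*

- *asks at most $n$ questions in expectation;*
- *reproduces the joint law of the algorithm's demonstrations and reports within total variation distance $\delta$;*
- *outputs a policy whose expected failure probability in the base task is within $\delta$ of $\mathbb E F(\hat\pi)$.*

Thus the $T$ corrective labels of a rollout can be replaced by one yes/no answer on average. We give the construction and two lemmas, and then prove the theorem.

**Construction.** A *copy* of $s$ is a pair $(s,a)$ with $a\in\mathcal U_0$. To *show* it is to place the robot in a state $(s,z)$ whose label is $a$.

An episode begins by drawing $s_1\sim\rho$ and marking it *reached*. Whenever the robot passes a copy $(s,a)$ with $s\in S\setminus S_\ell$, we draw a successor from $P(\cdot\mid s,a)$ and mark it reached. The episode has three phases and is cut off after $T$ steps.

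1. *Task.* Show $(s_1,g(s_1))$. After each pass, show $(s',g(s'))$ for the successor $s'$ just drawn. After $\ell$ passes, go to the goal. At the first miss, go to phase 2.
2. *Recovery.* While some reached state has a copy that has not been shown, show the first such copy in a fixed ordering. Then go to phase 3.
3. *Padding.* At each remaining step, show $(\bot,a)$ with $a$ uniform in $\mathcal U_0$.

The *record* at a step lists the copies shown, including the current one, together with the earlier executed controls and successors. Encode it in $b=O(T\log(|S||\mathcal U|))$ bits. For a permutation $\Phi$ of $\{0,1\}^{b+r}$, the tag is
$$z=\Phi(\text{record},\nu),$$
where $\nu$ is a fresh uniform string of $r$ bits.

For fixed $\Phi$ the state determines the record. Hence the dynamics are stationary and Markov, and the label is a deterministic function of the state. Define both arbitrarily where the description leaves them unspecified. This gives an extension $E_{g,\Phi}$. We draw $\Phi$ uniformly, once, before learning starts.

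The *experiment* consists of the $m$ demonstrations, the $n$ rollouts and one test rollout of $\hat\pi$. The *ideal experiment* has the same phases but uses independent uniform tags.

**Lemma V.2.** *Let $Q=(m+n+1)T$. For every $g$, the two experiments can be coupled to agree except with probability $Q^22^{-r}$.*

*Proof.* This is the standard switching argument [13]. The experiment can be run by storing the record and evaluating $\Phi$ at most $Q$ times, always in the forward direction. The strings $\nu$ are all distinct except with probability $\binom Q22^{-r}$. On distinct inputs, a uniform permutation returns values sampled without replacement. These can be coupled with independent uniform values except with probability $\binom Q22^{-b-r}$. ∎

From now on, choose $r$ so that $Q^22^{-r}\le\delta/2$.

Consider one ideal rollout with policy $\pi$ and mixing probability $\beta$. Each copy of a state in $S$ is shown at most once, so we may draw all randomness in advance. Independently draw:

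- the initial state $s_1$;
- for each copy $(s,a)$ with $s\in S$, a tag, the control that would be executed there, and a successor from $P(\cdot\mid s,a)$ if $s\notin S_\ell$;
- $T$ padding triples.

Call this the *table*. Its law does not depend on $g$.

A copy $(s,a)$ is *open* if its executed control is $a$. Write $\bar\pi(a\mid s)$ for the average of $\pi(a\mid s,z)$ over uniform $z$. Copies are open independently, and
$$\sum_{a\in\mathcal U_0}\Pr[(s,a)\text{ is open}]=\sum_{a\in\mathcal U_0}\big(\beta+(1-\beta)\bar\pi(a\mid s)\big)\le 1+(q-1)\beta. \tag{1}$$

An *open path* starts at $s_1$ and follows open copies to their tabulated successors. It is *complete* if it contains $\ell$ copies. Let $R\subseteq S$ consist of $s_1$ and all states to which open paths lead. When $q|R|\le T$, define the *null report* to be the triples of all $q|R|$ copies of states in $R$, together with the first $T-q|R|$ padding triples. All these objects are functions of the table alone.

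**Lemma V.3.** *In an ideal rollout:*

*(a) There is no miss if and only if some complete open path is correct. That path is unique, and the report consists of its triples.*

*(b) If there is a miss and $q|R|\le T$, the report equals the null report.*

*(c) Given $s_1$, the expected number of complete open paths is at most $(1+(q-1)\beta)^\ell$.*

*(d) If $\beta=0$, then $\Pr[|R|>K]\le2e^{-K/(4\ell^2)}$ for every $K\ge0$.*

*Proof.* (a) The table contains exactly one path from $s_1$ that uses the copy $(s,g(s))$ at every state. Phase 1 follows it, and reaches the goal exactly when all its copies are open.

(b) Run the first two phases without the cutoff. Every reached state lies in $R$. When phase 2 ends, every copy of every reached state has been shown. The reached set therefore contains the successors of all its open copies, so it equals $R$. The two phases show each copy of each state in $R$ exactly once. They take $q|R|\le T$ steps, and padding fills the rest.

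(c) Condition on the table in layers before $t$. By (1), each open path arriving at layer $t$ has at most $1+(q-1)\beta$ open continuations in expectation. Apply induction on $t$.

(d) Let $Z_t=|R\cap S_t|$. Let $\mathcal G_t$ be generated by $s_1$ and the table in layers before $t$. It determines $R\cap S_u$ for $u\le t$.

The number $Z_{t+1}$ is at most the number of open copies of states in $R\cap S_t$. Given $\mathcal G_t$, this is a sum of independent Bernoulli variables with total mean at most $Z_t$. For $0\le\lambda\le1$ we obtain
$$\mathbb E[e^{\lambda Z_{t+1}}\mid\mathcal G_t]\le e^{(e^\lambda-1)Z_t}\le e^{(\lambda+\lambda^2)Z_t}.$$

Put $\eta=1/(4\ell^2)$ and $\lambda_t=2\eta(\ell-t+1)$. Then $\lambda_t^2\le\eta$, so $\eta+\lambda_{t+1}+\lambda_{t+1}^2\le\lambda_t$. Hence
$$W_t=\exp\Big(\eta\sum_{u<t}Z_u+\lambda_tZ_t\Big)$$
is a supermartingale. Since $W_1=e^{1/(2\ell)}<2$ and $W_\ell\ge e^{\eta|R|}$, Markov's inequality gives the claim. ∎

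*Proof of Theorem V.1.* The procedure attaches independent uniform tags to its demonstrations and gives them to the algorithm. For each requested rollout it draws a table, which requires only $\rho$, $P$ and the requested policy.

If $q|R|>T$, the procedure stops with an arbitrary output. Otherwise it asks about every complete open path. If one is correct, it returns that path's triples. If none is correct, it returns the null report. At the end it outputs the average of $\hat\pi$ over tags.

By Lemma V.3(c), each rollout costs at most one question in conditional expectation, whatever the earlier answers were. By (a) and (b), the simulation agrees with the ideal experiment unless it stops. By (d), it stops with probability at most
$$2n\,e^{-T/(4q\ell^2)}\le\delta/2.$$

In phase 1 of the ideal test rollout, the robot passes at $s$ with the tag-averaged probability of playing $g(s)$. Its failure probability is therefore that of the averaged policy in the base task. Lemma V.2 contributes the remaining $\delta/2$ to both comparisons. ∎

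For example, let the base task be $\ell\ge3$ steps of bisection of $[0,1]$. The state is the current midpoint, and the supervisor is the threshold policy $g(s)=\mathbf 1\{s<\theta\}$. One demonstration reveals the correct path.

For uniform $\theta$, each bisection path is correct with probability $2^{-\ell}$. Take $m=0$ and run the procedure with every answer set to "no". Its questions and final policy are then independent of $\theta$, and the true run agrees with this run until a question is correct. A union bound shows that the algorithm succeeds with probability at most $(n+1)2^{-\ell}+\delta$. For this one-parameter task, a horizon $T=O(\ell^3)$ therefore holds the success probability to $1/2$ for $2^{\ell-2}-1$ rollouts.

### B. Warm Starts and Mixing

Narrow tasks need a much shorter horizon. The *$d$-chain task* has layers $S_t=\{1,\dots,d\}\times\{t\}$. It starts at $(i,1)$ with probability $\rho_i$, and every control takes $(i,t)$ to $(i,t+1)$. Define
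$$p_k=\Big(\beta_k+\frac{1-\beta_k}{q}\Big)^{\ell},\qquad M=\sum_{k=1}^n p_k .$$

For HC we use the nearest neighbor rule. The distance between $(s,z)$ and $(s',z')$ is $\mathbf 1\{s\ne s'\}$ plus half the fraction of bits on which the tags differ. This model can represent every deterministic policy and has zero training error on noiseless data.

**Theorem V.4.** *Fix a $d$-chain task, $T\ge q\ell$, integers $m,n\ge0$, a mixing schedule and $\delta>0$. Let*
$$B=\sum_{i=1}^d\rho_i(1-\rho_i)^m\big(1-\rho_iM-q^{-\ell}\big)_+ .$$
*For the extension $E_{g,\Phi}$ with $g$ and $\Phi$ independent and uniform:*

- *every order-blind algorithm has $\mathbb EF(\hat\pi)\ge B-\delta$;*
- *every order-blind algorithm has $\mathbb EJ(\hat\pi)\ge T(B-1/q-\delta)$.*

*In every extension, HC with $N\ge1$ demonstrations and the nearest neighbor rule has expected failure probability at most $\sum_i\rho_i(1-\rho_i)^N$.*

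*Proof.* By Lemma V.2, it suffices to prove the lower bounds in the ideal experiment with $\delta=0$. The set $R$ lies in one chain, so $q|R|\le q\ell\le T$ always.

Fix $i$ and condition on the event that no demonstration starts in chain $i$. This event has probability $(1-\rho_i)^m$ and is independent of $g$. Let $g_i$ be the restriction of $g$ to that chain.

Consider an auxiliary run in which every rollout starting in chain $i$ returns its null report. This run, including all its tables, is independent of $g_i$. By Lemma V.3(a) and (b), it can be coupled with the true run until a table starting in chain $i$ contains a correct complete open path.

Each complete path in chain $i$ is correct with probability $q^{-\ell}$. By Lemma V.3(c), the probability that auxiliary rollout $k$ starts in chain $i$ and contains a correct complete open path is at most
$$\rho_i\,(1+(q-1)\beta_k)^\ell q^{-\ell}=\rho_ip_k.$$
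For the auxiliary test rollout, conditioned to start in chain $i$, the corresponding probability is at most $q^{-\ell}$. The true test rollout from chain $i$ therefore fails with conditional probability at least $(1-\rho_iM-q^{-\ell})_+$. Summing over $i$ gives $\mathbb EF\ge B$.

For the loss, fix $\hat\pi$ and consider the null report of the test rollout. The event $s\in R$ is independent of the copies of $s$. By (1) with $\beta=0$, those copies contain at least $q-1$ misses in expectation. Each padding triple is a miss with probability at least $1-1/q$, independently of $R$. The expected number of misses in the null report is thus at least
$$(q-1)\mathbb E|R|+(1-1/q)(T-q\,\mathbb E|R|)=(1-1/q)T.$$
The actual report differs from it only on success. Hence $J\ge(1-1/q)T-T(1-F)=T(F-1/q)$.

For HC, suppose some demonstration starts in chain $i$. Every state $((i,t),z)$ then has a nearest neighbor with base state $(i,t)$ and label $g(i,t)$. The policy can fail only on chains that no demonstration visited. ∎

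**Corollary V.5.** *Let $|\mathcal U|=2$, let $T\ge14$ be even, and let $m\ge1$. There is a distribution over environments such that:*

- *in each environment, nearest neighbor HC with $500m$ demonstrations has $\mathbb EJ\le0.01T$;*
- *every order-blind algorithm with $m$ demonstrations, at most $m2^{T/2}$ rollouts and no mixing has average loss $\mathbb EJ\ge0.46T$.*

*Proof.* Take $\ell=T/2$, $d=100m$, uniform $\rho$ and $\delta=0.01$. Then $M\le m$, so $B\ge0.99\,(0.99-2^{-7})>0.97$. For HC, $(1-1/d)^{500m}\le e^{-5}<0.01$. ∎

A uniform permutation has a very long description. Against efficient algorithms, a short one is enough.

**Corollary V.6.** *Assume one-way functions exist. The single chain with two controls and $T=2\ell$ has random extensions whose supervisors are Boolean circuits of size polynomial in $T$, with the following property. Every polynomial-time order-blind algorithm with polynomial-time policies, no demonstrations and no mixing succeeds with probability $T^{-\omega(1)}$.*

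*Proof.* One-way functions yield pseudorandom permutations [16]–[18]. These are keyed permutations, efficiently computable in both directions, that no polynomial-time oracle algorithm distinguishes from uniform permutations with non-negligible advantage. Use one as $\Phi$, with security parameter $T$ and $r=T$. The supervisor inverts $\Phi$ and reads the current label, so it has a polynomial-size circuit.

A distinguisher can draw $g$ and run the experiment using oracle calls to $\Phi$. For uniform $\Phi$, Lemma V.2 and the proof of Theorem V.4 bound the success probability by $(n+1)2^{-T/2}+((n+1)T)^22^{-T}$. This is negligible for polynomial $n$, so it is also negligible for pseudorandom $\Phi$. ∎

### C. Tightness

We first show that $M$ is the correct count of the demonstrations that the rollouts replace.

**Theorem V.7.** *In every extension of every base task, an order-blind algorithm can turn rollout $k$ into an independent demonstration with probability $p_k$.*

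*Moreover, let $T\ge q\ell$ and $m+M\ge d\ge2$. Over all extensions of $d$-chain tasks, the minimax expected failure probability of order-blind algorithms lies between*
$$\frac{3(d-1)}{64\,(m+M)}\qquad\text{and}\qquad\frac{d}{e\,(m+M)}.$$

Without mixing, the rate is $\Theta\big(d/(m+nq^{-\ell})\big)$. Any constant mixing probability below one still leaves an exponential rate of exchange.

*Proof.* Roll out the uniform policy on $\mathcal U_0$ and keep the reports with no miss. Before the first miss, each step is a pass with probability $\beta_k+(1-\beta_k)/q$, whatever the state. Every supervisor trajectory therefore occurs with $p_k$ times its probability under the supervisor. Its order can be read from the layers.

Give the accepted reports and the initial demonstrations to the nearest neighbor rule. The expected failure probability is at most
$$\sum_i\rho_i(1-\rho_i)^m\prod_k(1-\rho_ip_k)\le\sum_i\rho_ie^{-\rho_i(m+M)}\le\frac d{e(m+M)}.$$

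For the lower bound, set $\rho_i=1/(4(m+M))$ for $i<d$ and give the remaining mass to chain $d$. For $i<d$ we have $(1-\rho_i)^m\ge3/4$ and $1-\rho_iM-q^{-\ell}\ge1/4$. Apply Theorem V.4 and let $\delta\to0$. ∎

In any environment, the same method with uniform controls from $\mathcal U$ produces the labeled states of a demonstration at rate at least $|\mathcal U|^{-T}$, after thinning to equalize trajectories of different lengths. So the permanent failure proved in [1] cannot extend to all order-blind algorithms.

We next determine the dependence on the horizon. Masking a chain costs $q$ steps per layer and gives a factor $q$ per layer. This suggests the base
$$\kappa_q=\max_{c\in\{1,\dots,q\}}c^{1/c}=\begin{cases}\sqrt2,&q=2,\\ \sqrt[3]3,&q\ge3.\end{cases}$$
The same maximization underlies the Moon–Moser bound [14]. Call a base task *deterministic* if it has one initial state and deterministic transitions. HC learns such a task from one demonstration.

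**Theorem V.8.** *Let $T\ge3$. Consider deterministic base tasks with $q$ controls and their extensions with horizon $T$. The algorithm knows the base dynamics and has no demonstrations and no mixing.*

- *There is an order-blind algorithm that, in every such extension, finds a policy with $F=0$ using at most $(T+1)\kappa_q^T$ rollouts.*
- *An order-blind algorithm that achieves $\mathbb EF\le1/4$ in every such extension needs $n\ge\kappa_q^T/6-1$ rollouts.*

*Proof.* For the lower bound, put $c=\min(q,3)$. Apply Theorem V.4 to a single chain of length $\ell=\lfloor T/c\rfloor$, with labels restricted to $c$ controls and $\delta=1/4$. It gives $n+1\ge c^\ell/2\ge\kappa_q^T/6$.

For the upper bound, identify a path with its word of controls. Let $s(v)$ be the base state reached after a word $v$ of length less than $\ell$, and let $w$ be the supervisor's word. For a word $p$ of length $t$, let $\pi_p$ play $p_u$ on layer $u\le t$ and a fixed control elsewhere, ignoring tags.

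We build lists $L_t$ of words of length $t$, starting with the empty word in $L_0$. Given $L_t$ with $t<\ell$, roll out $\pi_p$ once for every $p\in L_t$. Let $D_p$ be the set of (base state, label) pairs in its report. Let $L_{t+1}$ contain the one-letter extensions $v$ of words in $L_t$ that satisfy
$$v_{<u}=p_{<u}\ \Longrightarrow\ (s(v_{<u}),v_u)\in D_p\qquad\text{for all }p\in L_t,\ 1\le u\le t+1. \tag{2}$$

If $w_{<u}=p_{<u}$, then $\pi_p$ makes no miss before step $u$, so its report contains $(s(w_{<u}),w_u)$. By induction, $w_{\le t}\in L_t$ for every $t$.

To bound the list size, fix $v\in L_{t+1}$. Let $c_u\le q$ be the number of distinct $u$-th letters among the words of $L_{t+1}$ that begin with $v_{<u}$. Apply (2) to those words with $p=v_{\le t}$. It shows that $D_p$ contains at least $c_u$ pairs from layer $u$. The layers are disjoint, so $\sum_uc_u\le T$ and
$$\prod_uc_u\le\kappa_q^{\sum_uc_u}\le\kappa_q^T.$$

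Now descend the prefix tree of $L_{t+1}$, choosing a child uniformly at each node. Every word is reached with probability at least $\kappa_q^{-T}$. Hence $|L_{t+1}|\le\kappa_q^T$.

Finally, roll out $\pi_p$ for every $p\in L_\ell$. Only $\pi_w$ has no miss, and we output it. The total number of rollouts is $\sum_{t=0}^\ell|L_t|\le(T+1)\kappa_q^T$. ∎

### D. Using the Order

With the order available, the algorithm can discard everything after the first miss. This remedy is not new. It resembles the early update of Collins and Roark [15], and it is the deterministic counterpart of the prefix weighting in [9]. We include the short argument for comparison.

Let $\mathcal H$ be a finite class of deterministic base policies containing $g$, and use no mixing. Let $V$ consist of its members that agree with all retained labels. At iteration $k$, roll out a uniform member $h_k$ of $V$.

Couple this rollout, up to its first miss, with a base demonstration drawn independently of $h_k$. Let $\tau(h)$ be the first step at which $h$ disagrees with that demonstration, or $\infty$ if there is none. The rollout removes every $h$ with $\tau(h)<\infty$ and $\tau(h)\le\tau(h_k)$.

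Take an independent uniform $h\in V$. Whenever $\tau(h_k)<\infty$, this removal condition holds either as written or with $h$ and $h_k$ exchanged. By symmetry, the expected fraction removed is at least $\frac12\mathbb E[F(h_k)\mid V]$. The quantity $\ln|V|$ falls by at least the fraction removed, and $g$ is never removed. Therefore, in every extension,
$$\sum_k\mathbb EF(h_k)\le2\ln|\mathcal H|.$$

For a single binary chain with $T=2\ell$, this is at most $T\ln2$ failed rollouts in expectation. Order-blind algorithms need $\Omega(2^{T/2})$ rollouts on the same task.

## VI. Discussion and Future Work

Laskey et al. suggested that complex recovery behavior can make RC less effective than HC. For order-blind algorithms, this effect alone can cost exponentially many rollouts, with a perfect supervisor and any learning model. Their observed parity for expressive models therefore depends on the environment as well as on the model.

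Our recovery states are adversarial, and we make no claim that physical tasks behave this way. The lower bounds do not apply when the order can be recovered from the data, for example from time stamps, overlapping frame stacks or text prefixes. The matching algorithms use the grouping of states into rollouts, so they are order-blind but are not plain DAgger.

Two questions remain open. The first is whether the horizon in Theorem V.1 can be reduced for wide tasks such as bisection. The second is whether the base $\kappa_q$ of Theorem V.8 remains correct for stochastic tasks, where Theorem V.7 gives only the upper bound $q^T$ per demonstration.
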